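\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal P}
\newcommand\II{\mathcal I}
\renewcommand\AA{\mathcal A}
\newcommand\ad{\textup{ad}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\jump[1]{[\![#1]\!]}
\newcommand\IOCe{\textup{(IOC$_\varepsilon$)}}
\DeclareMathOperator\proj{proj}
\DeclareMathOperator\res{res}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\id{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

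\begin{document}

\title{Sharp step sizes and stationarity rates for relaxed inverse optimal control of the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mefo Kue, Mehlitz, and Raasch proposed a penalty-type method for the $\varepsilon$-relaxed value function reformulation of inverse optimal control problems. Their convergence theorem needs an unspecified small step size and does not cover the limit $\varepsilon\to0$. We quantify both issues for the Poisson equation in dimension at most three, with smooth data and control bounds that have no zeros on the boundary. If two explicit functions of the data vanish to order at most $m$, then step sizes of order $\varepsilon^{(m+3)/(2m+8)}$ are admissible, and every stationary point of the relaxed problem is stationary for the original one up to $O(\varepsilon^{1/(2m+9)})$. For each even $m$, examples on a square show that neither exponent can be improved. In the nondegenerate case $m=0$, the sharp orders are $\varepsilon^{3/8}$ and $\varepsilon^{1/9}$. Analytic data always admit some algebraic rate. For merely smooth data, local minimizers of the relaxed problems may stay away from the solution although the reduced objective is a strongly convex quadratic.
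\end{abstract}

\noindent\textbf{MSC:} 49K20, 49M20, 49N45, 90C48

\section{Introduction}

A bilevel problem contains a second, parametric optimization problem among its constraints. In inverse optimal control, this lower-level problem is an optimal control problem, and its parameters are to be recovered from observations, see \cite{DHMW,HW}. The usual single-level reformulation requires the lower-level optimality gap to be zero and violates the standard constraint qualifications. Allowing a gap of size $\varepsilon>0$ restores regularity, and global minimizers of the relaxed problems accumulate at global minimizers of the original one, see \cite{DHMW}.

Mefo Kue, Mehlitz, and Raasch \cite{MMR} designed a method without linesearch for finding stationary points of the relaxed problem. It alternates between a penalized control problem with penalty parameter $\alpha$ and a projected gradient step of fixed length $\eta$. Accumulation points are stationary if $\eta$ is small enough, but the threshold depends on the unknown final value of $\alpha$. Their experiments on the Poisson equation use one step size for all $\varepsilon$ from $10^{-1}$ to $10^{-8}$. In their conclusion, they raise the question of what happens to stationary points as $\varepsilon\to0$.

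In this paper, we determine how far these results can be taken for the Poisson equation with control bounds $u_a\le u\le u_b$ and Tikhonov parameter $\sigma$. We assume dimension at most three, smooth data, and bounds without zeros on the boundary, see Assumption~\ref{ass}. The desired state $Ex$ depends linearly on the parameter $x$. We say that the data are of type $m$ if the functions
\[
 \Delta(Ex)+u_j+\sigma\Delta^2u_j,\qquad j\in\{a,b\},
\]
vanish to order at most $m$ at each point, for each admissible $x$. For constant bounds, type $0$ just means that $-\Delta(Ex)$ never equals a bound. Our results are the following.
\begin{enumerate}
\item For type $m$, the gradient of the penalized value function has Lipschitz constant $O(\alpha^{(m+3)/(m+4)})$. The convergence theorem of \cite{MMR} holds for $\eta\le c\,\varepsilon^{(m+3)/(2m+8)}$ if the initial penalty parameter is bounded away from zero and at most of order $\varepsilon^{-1/2}$ (Theorem~\ref{thm:step}). For even $m$, it can fail for a step size of this very order (Theorem~\ref{thm:cycle}).
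\item For type $m$, the reduced objective of the original problem is differentiable, and all stationary points of the relaxed problem are $O(\varepsilon^{1/(2m+9)})$-stationary for it (Theorem~\ref{thm:rate}). For even $m$, there is an instance in which none of them does better, global minimizers included (Theorem~\ref{thm:sharp}).
\item For analytic data, such estimates hold with some exponents and without a type condition. For smooth data, local minimizers of the relaxed problems need not approach any stationary point of the reduced objective (Theorem~\ref{thm:spurious}).
\end{enumerate}

Let us compare this with earlier work. Shen, Xiao, and Chen \cite{SXC} obtained penalty parameters of order $\varepsilon^{-1/2}$ and a Lipschitz constant $O(\alpha)$, which together give step sizes of order $\varepsilon^{1/2}$. Jiang et al.\ \cite{JXCC} state a Lipschitz bound independent of $\alpha$ for finite-dimensional constrained lower-level problems. By (a), the present problem lies strictly between these two regimes. Limits of stationary points are treated in \cite{KFZ} in finite dimensions under an asymptotic qualification condition, and gradient consistency of the penalty is shown in \cite{KKWN} under strict complementarity. Yang, Jiang, and Yue \cite{YJY} found a finite-dimensional problem with a smooth, strongly convex reduced objective on which a penalty iteration converges to a nonstationary point. The negative part of (c) is an analogue for local minimizers and the Poisson equation. We know of no earlier rates of the kind in (a) and (b) for this problem.

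The upper bounds rest on an estimate for the measure of the set where the scaled adjoint state is close to a bound. Estimates of this form are a common \emph{hypothesis} in optimal control, see \cite{DH,WW}. We derive one from the data, with the sharp exponent $1/(m+4)$, although the adjoint state is in general not $m+4$ times differentiable. The proof borrows the technique of polynomial approximation on all scales from the theory of nodal sets, cf.\ \cite{Han}.

Section~\ref{sec:not} fixes notation and quotes three tools. Section~\ref{sec:prob} states the problem and recalls the method of \cite{MMR}. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:out} lists what remains open.

\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$, and $\dual\cdot\cdot$ for the inner product of $L^2(\Omega)$. Further, $s_+:=\max\{s,0\}$, $B_r(\omega)$ is an open ball, $\nabla^ig$ is the tensor of derivatives of order $i$, and $\PP_N$ is the space of polynomials on $\R^d$ of degree at most $N$. The normal cone to a convex set $X$ at $x$ is $N_X(x)$. Positive constants $c,C$ may change from line to line. They never depend on the admissible parameter $x$, on $\varepsilon$, or on $\alpha$.

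Besides standard elliptic regularity theory \cite{GT}, we use the following facts.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} If $h$ is $C^i$ on an interval, $i\ge1$, and $|h^{(i)}|\ge\mu>0$, then $|\{|h|\le t\}|\le C_i(t/\mu)^{1/i}$, see \cite{CCW}.
\item\label{T2} If $0\ne P\in\PP_N$ and $0<\rho\le1$, then the $\rho$-neighborhood of $\{P=0\}\cap\overline{B_1(0)}$ has measure at most $C(d,N)\rho$, see \cite{Won}.
\item\label{T3} A vector-valued $C^2$ function $W$ on a domain that satisfies $|\Delta W|\le C|W|$ and vanishes to infinite order at a point is identically zero, see \cite{Aro}. For $d=1$, this is Gronwall's lemma.
\end{enumerate}

\section{Problem statement and properties}\label{sec:prob}

Let $S:=(-\Delta)^{-1}$ be the solution operator of the Poisson equation on $\Omega$ with homogeneous Dirichlet conditions. For $x\in\R^n$, let $Ex:=\sum_ix_ie_i$. The lower-level problem is
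\begin{equation}\label{LL}\tag{LL$(x)$}
 \min_u\quad f(x,u):=\tfrac12\norm{Su-Ex}_2^2+\tfrac\sigma2\norm u_2^2
 \quad\text{s.t.}\quad u\in U_\ad:=\{u_a\le u\le u_b\}.
\end{equation}
It has a unique solution $u(x)$, and $\Theta(x,u):=f(x,u)-f(x,u(x))$ is the optimality gap. Given an upper-level objective $F(x,y,u)$, put $\hat F(x,u):=F(x,Su,u)$. The inverse optimal control problem and its relaxation are
\begin{gather}
 \min_x\quad\Phi(x):=\hat F(x,u(x))\quad\text{s.t.}\quad x\in X_\ad,\label{IOC}\tag{IOC}\\
 \min_{x,u}\quad\hat F(x,u)\quad\text{s.t.}\quad x\in X_\ad,\ u\in U_\ad,\ \Theta(x,u)\le\varepsilon.\tag{IOC$_\varepsilon$}
\end{gather}
The next assumption is in force throughout. It implies Assumptions~3.1 and~4.7 of \cite{MMR}.

\begin{assumption}\label{ass}
The set $\Omega\subset\R^d$, $d\le3$, is a bounded Lipschitz domain, $X_\ad\subset\R^n$ is nonempty, convex, and compact, $\sigma>0$, and $\varepsilon\in(0,1]$. We have $e_i\in L^2(\Omega)\cap C^\infty(\Omega)$. The bounds $u_a,u_b\in C(\overline\Omega)\cap C^\infty(\Omega)$ satisfy $u_a<u_b$ on $\overline\Omega$ and have no zeros on $\partial\Omega$. Finally,
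\[
 F(x,y,u)=F_0(x,y)+\tfrac{\sigma_{\textup o}}2\norm{u-u_{\textup o}}_2^2,
\]
where $F_0$ is convex on $\R^n\times L^2(\Omega)$ with Lipschitz continuous derivative, $\sigma_{\textup o}\ge0$, and $u_{\textup o}\in L^\infty(\Omega)$.
\end{assumption}

Since $d\le3$, the self-adjoint operator $S$ maps $L^2(\Omega)$ boundedly into the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. By duality, $\norm{Sz}_2\le C\norm z_1$. In particular,
\begin{equation}\label{eq:Fbound}
 \norm{\hat F'_u(x,u)}_\infty\le C\qquad\text{on }X_\ad\times U_\ad.
\end{equation}

\subsection{The lower-level problem}

Let $H:=\sigma\id+S^2$, so that $f'_u(x,u)=Hu-SEx$. With $\Pi$ the pointwise projection onto $[u_a,u_b]$, the optimality condition of \eqref{LL} is
\begin{equation}\label{eq:p}
 u(x)=\Pi p(x),\qquad p(x):=\sigma^{-1}(SEx-S^2u(x)).
\end{equation}
The map $x\mapsto u(x)$ is Lipschitz continuous into $L^2(\Omega)$, see \cite[Proposition~3.2]{MMR}. Hence $x\mapsto p(x)$ is Lipschitz continuous into $C(\overline\Omega)$. We set
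\[
 \zeta_x:=\min_{j\in\{a,b\}}|p(x)-u_j|,\qquad
 \II_x:=\{u_a<p(x)<u_b\},\qquad\AA_x:=\Omega\setminus\II_x.
\]
Expanding $f(x,\cdot)$ at $u(x)$ gives, for $u\in U_\ad$ and $\delta:=u-u(x)$,
\begin{equation}\label{eq:gap}
 \Theta(x,u)=\tfrac12\dual{H\delta}\delta+\sigma\int_{\AA_x}\zeta_x|\delta|.
\end{equation}

\begin{definition}
Let $g_{j,x}:=\Delta(Ex)+u_j+\sigma\Delta^2u_j$. The data are of \emph{type} $m\in\{0,1,2,\dots\}$ if $\sum_{i\le m}|\nabla^ig_{j,x}(\omega)|>0$ for all $j\in\{a,b\}$, $x\in X_\ad$, and $\omega\in\Omega$.
\end{definition}

\begin{remark}
Finite type is a mild requirement. Let $\binom{m+d}d>n+d$. As $(x,\omega)$ varies, the Taylor polynomials of $g_{j,x}$ at $\omega$ of degree $m$ form a null set in $\PP_m$. Moreover, $P\mapsto P+\sigma\Delta^2P$ is a linear bijection of $\PP_m$. So adding almost any small $P\in\PP_m$ to the bounds produces data of type $m$. For $n=d=2$, one can take $m=2$.
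\end{remark}

The functions $g_{j,x}$ enter through a fourth-order differential inequality.

\begin{lemma}\label{lem:w}
Fix $j\in\{a,b\}$, and let $w_x:=p(x)-u_j$ and $g_x:=g_{j,x}$ for $x\in X_\ad$. The derivatives of $w_x$ up to order four are jointly continuous on $X_\ad\times\Omega$, and
\begin{equation}\label{eq:ineq}
 |\sigma\Delta^2w_x+g_x|\le|w_x|\qquad\text{in }\Omega.
\end{equation}
There are $t_0>0$ and a compact set $K\subset\Omega$ with $\{|w_x|\le t_0\}\subset K$ for all $x\in X_\ad$.
\end{lemma}
\begin{proof}
By \eqref{eq:p}, $\sigma\Delta^2p(x)=-\Delta(Ex)-u(x)$. Thus $\sigma\Delta^2w_x+g_x=\Pi u_j-\Pi p(x)$, which gives \eqref{eq:ineq}. The right-hand side of the equation for $p(x)$ is locally bounded. Therefore $p(x)$, and then $u(x)$, is locally Lipschitz, uniformly in $x$. Schauder estimates bound $w_x$ in $C^{4,1/2}_{\textup{loc}}(\Omega)$, and joint continuity follows from the Arzel\`a--Ascoli theorem. The last claim holds because $w_x(\omega)$ is jointly continuous on $X_\ad\times\overline\Omega$ and equals $-u_j\ne0$ on $\partial\Omega$.
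\end{proof}

We will also need a stability estimate in $L^1(\Omega)$.

\begin{lemma}\label{lem:L1}
If $z,r\in L^2(\Omega)$ and $z+\sigma^{-1}\chi S^2z=r$ for a measurable $\chi$ with $0\le\chi\le1$, then $\norm{Sz}_2+\norm z_1\le C\norm r_1$ and $\norm z_2\le C\norm r_2$.
\end{lemma}
\begin{proof}
Testing with $S^2z$ yields $\norm{Sz}_2^2\le\dual{Sr}{Sz}$, so $\norm{Sz}_2\le C\norm r_1$. Insert this into the equation.
\end{proof}

\subsection{The relaxed problem and the penalty method}

A feasible point $(x,u)$ of \IOCe{} is \emph{stationary} if there are $\alpha\ge0$, $\lambda^x\in N_{X_\ad}(x)$, and $\lambda^u\in N_{U_\ad}(u)$ with $\alpha(\Theta(x,u)-\varepsilon)=0$ and
\begin{subequations}\label{eq:stat}
\begin{align}
 0&=\hat F'_x(x,u)-\alpha E^*S(u-u(x))+\lambda^x,\label{eq:statx}\\
 0&=\hat F'_u(x,u)+\alpha(Hu-SEx)+\lambda^u.\label{eq:statu}
\end{align}
\end{subequations}
This is the system of \cite[Proposition~4.1]{MMR} after elimination of the state and its multiplier. Global minimizers of \IOCe{} exist, and local minimizers are stationary, see \cite[Propositions~3.4 and~4.1]{MMR}.

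For $\alpha>0$, let $u_\alpha(x)$ be the minimizer and $\phi_\alpha(x)$ the minimal value of $\hat F(x,\cdot)+\alpha(\Theta(x,\cdot)-\varepsilon)$ over $U_\ad$. By \cite[Propositions~4.4 and~4.5]{MMR} and the comment between them, $u_\alpha$ is Lipschitz continuous into $L^2(\Omega)$, uniformly for $\alpha$ bounded away from zero, and
\begin{equation}\label{eq:dphi}
 \phi_\alpha'(x)=\hat F'_x(x,u_\alpha(x))-\alpha E^*S(u_\alpha(x)-u(x)).
\end{equation}
Let $L_\alpha$ be the best Lipschitz constant of $\phi'_\alpha$ on $X_\ad$. If $\alpha>0$, then \eqref{eq:stat} says that $u=u_\alpha(x)$ and $-\phi_\alpha'(x)\in N_{X_\ad}(x)$.

\begin{algorithm}[{\cite[Algorithm~4.6]{MMR}}]\label{alg}
Choose $x_0\in X_\ad$, $\alpha_0>0$, $\gamma>1$, $\eta>0$, and $\kappa\in(0,1)$, and put $V_{-1}:=\infty$. For $k=0,1,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Compute $u_k:=u_{\alpha_k}(x_k)$ and $V_k:=\Theta(x_k,u_k)-\varepsilon$. Stop if $V_k\le0$.
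\item Put $\alpha_{k+1}:=\gamma\alpha_k$ if $V_k>\kappa V_{k-1}$, and $\alpha_{k+1}:=\alpha_k$ otherwise.
\item Put $x_{k+1}:=\proj_{X_\ad}\bigl(x_k-\eta\,[\hat F'_x(x_k,u_k)-\alpha_{k+1}E^*S(u_k-u(x_k))]\bigr)$.
\end{enumerate}
\end{algorithm}

We quote \cite[Lemmas~4.9 and~4.10, Theorem~4.11]{MMR} with the step size condition used in their proofs. There, the Lipschitz constant is needed only on segments between iterates.

\begin{proposition}\label{prop:MMR}
If Algorithm~\ref{alg} does not stop, then $\alpha_k$ equals some $\bar\alpha$ for all large $k$. If, moreover, $\eta L_{\bar\alpha}<2$, then every weak accumulation point of $\{(x_k,u_k)\}$ is stationary for \IOCe.
\end{proposition}

The first bound in the next lemma is well known, cf.\ \cite{SXC}.

\begin{lemma}\label{lem:pen}
For $x\in X_\ad$ and $\alpha>0$, we have $u_\alpha(x)=\Pi p_\alpha(x)$, where
\[
 p_\alpha(x):=\sigma^{-1}\bigl(SEx-S^2u_\alpha(x)-\alpha^{-1}\hat F'_u(x,u_\alpha(x))\bigr).
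\]
Moreover, $\Theta(x,u_\alpha(x))\le C\alpha^{-2}$ and $\norm{u_\alpha(x)-u(x)}_\infty\le\norm{p_\alpha(x)-p(x)}_\infty\le C\alpha^{-1}$.
\end{lemma}
\begin{proof}
The projection formula is the optimality condition. For $\delta:=u_\alpha(x)-u(x)$, comparison with $u(x)$ gives $\frac{\alpha\sigma}2\norm\delta_2^2\le\alpha\Theta(x,u_\alpha(x))\le C\norm\delta_2$. Hence $\norm\delta_2\le C/\alpha$ and $\Theta(x,u_\alpha(x))\le C\alpha^{-2}$. The last estimate follows from \eqref{eq:Fbound} and $\norm{S^2\delta}_\infty\le C\norm\delta_2$.
\end{proof}

\section{Step sizes and stationarity rates}\label{sec:upper}

For $\nu\in(0,1]$, we consider the condition
\begin{equation}\label{M}\tag{M$_\nu$}
 |\{\zeta_x\le t\}|\le Ct^\nu\qquad\text{for all }x\in X_\ad\text{ and }t>0.
\end{equation}
It is derived from the data in Section~\ref{sec:meas} and exploited in Sections~\ref{sec:step} and~\ref{sec:rate}.

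\subsection{The measure of the almost biactive set}\label{sec:meas}

We fix $j$ and keep the notation $w_x,g_x,K$ of Lemma~\ref{lem:w}. Let $M_x(\omega,r):=\sup_{B_r(\omega)}|w_x|$. All radii are tacitly so small that the balls stay in a compact subset of $\Omega$. We begin with a parametric form of \ref{T1}.

\begin{lemma}\label{lem:vdc}
Let $k\ge1$ and let $K'\subset\Omega$ be compact. Let $h_x\colon\Omega\to\R^l$ have derivatives up to order $k$ that are jointly continuous on $X_\ad\times\Omega$ and have no common zero in $X_\ad\times K'$. Then $|\{|h_x|\le t\}\cap K'|\le Ct^{1/k}$ for all $t>0$.
\end{lemma}
\begin{proof}
At each point of $X_\ad\times K'$, some component of $h_x$ has a nonzero derivative of some order $i\in\{0,\dots,k\}$ in some fixed direction. This derivative is bounded away from zero on the product of a neighborhood in $X_\ad$ and a ball. There, the sublevel set is empty for small $t$ if $i=0$. If $i\ge1$, it has measure at most $Ct^{1/i}$ by \ref{T1} and Fubini's theorem. Finitely many such products cover $X_\ad\times K'$.
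\end{proof}

Next, the derivatives of $g_x$ bound $w_x$ from below.

\begin{lemma}\label{lem:low}
For each $k\ge0$, we have
\[
 \sum_{i\le k}r^{i+4}|\nabla^ig_x(\omega)|\le C\bigl(M_x(\omega,r)+r^{k+5}\bigr),
\]
uniformly for $x\in X_\ad$, $\omega$ in a compact subset of $\Omega$, and small $r$.
\end{lemma}
\begin{proof}
Let $\partial$ be a partial derivative of order $i\le k$. Choose $\theta\in C_c^\infty(B_1(0))$ with $\int P\theta=\partial P(0)$ for all $P\in\PP_k$. By Taylor's theorem, $\int g_x(\omega+r\,\cdot)\theta=r^i\partial g_x(\omega)+O(r^{k+1})$. By \eqref{eq:ineq} and integration by parts, the same integral is $O(r^{-4}M_x(\omega,r))$.
\end{proof}

Near a zero of finite order, $w_x$ resembles a polynomial on every small scale. For $N\ge4$, put
\[
 D_x(\omega,r):=r^{N+1/2}+\min_{P\in\PP_N}\sup_{B_r(\omega)}|w_x-P|.
\]

\begin{lemma}\label{lem:poly}
Let $N\ge4$, and let $(\bar x,\bar\omega)\in X_\ad\times\Omega$ satisfy
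\begin{equation}\label{eq:order}
 \limsup_{r\downarrow0}r^{-N}M_{\bar x}(\bar\omega,r)>0.
\end{equation}
Then, for each $\delta>0$, we have $D_x(\omega,r)\le\delta M_x(\omega,r)$ for all $(x,\omega,r)\in X_\ad\times\Omega\times(0,\infty)$ sufficiently close to $(\bar x,\bar\omega,0)$.
\end{lemma}
\begin{proof}
We suppress $(x,\omega)$. Let $P$ attain the minimum in $D(r)$, and let $T\in\PP_{N-4}$ be the Taylor polynomial of $-g/\sigma$ at $\omega$. By \eqref{eq:ineq}, $|\Delta^2w-T|\le C(M(r)+r^{N-3})$ in $B_r(\omega)$. Solving two Poisson problems on this ball, we obtain $z$ with $\Delta^2z=\Delta^2w-T$ and $|z|\le C(r^4M(r)+r^{N+1})$.

The function $h:=w-z-P$ satisfies $\Delta^2h\in\PP_{N-4}$, so $\Delta^Nh=0$. Interior estimates for this equation give $|\nabla^{N+1}h|\le Cr^{-N-1}\sup_{B_r(\omega)}|h|$ on $B_{r/2}(\omega)$. By Taylor's theorem, for $\tau\in(0,1/2]$,
\[
 D(\tau r)\le C_1(\tau^{N+1/2}+r^{1/2})D(r)+C_1r^4M(r).
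\]
Equivalence of norms on $\PP_N$ gives $c_1\in(0,1]$ with $\sup_{B_{\tau r}(\omega)}|P|\ge c_1\tau^N\sup_{B_r(\omega)}|P|$. Fix $\tau$ with $C_1\tau^{1/2}\le c_1/8$, and put $\mu:=c_1\tau^N$ and $\delta':=\min\{\mu/4,\mu\delta/2\}$. Then there is $r_0>0$ such that, for $r\le r_0$ and $(x,\omega)$ near $(\bar x,\bar\omega)$,
\begin{equation}\label{eq:rec}
 D(\tau r)\le\tfrac\mu4\bigl(D(r)+\delta'M(r)\bigr),\qquad M(\tau r)\ge\mu M(r)-2D(r).
\end{equation}

Call $r$ \emph{good} if $D(r)<\delta'M(r)$. If $r\le r_0$ is good, then \eqref{eq:rec} gives $M(\tau r)\ge\frac\mu2M(r)$ and $D(\tau r)<\frac\mu2\delta'M(r)$. So $\tau r$ is good as well.

Let $r_k:=\tau^kr_0$, and suppose that no $r_k$ is good at $(\bar x,\bar\omega)$. Then $D(r_{k+1})\le\frac12\tau^ND(r_k)$, whence $M(r_k)\le D(r_k)/\delta'=o(r_k^N)$. This contradicts \eqref{eq:order}. Thus some $r_k$ is good at $(\bar x,\bar\omega)$. By continuity, it is good on a neighborhood of this point, and so are all $r_l$ with $l\ge k$. For $r_{l+1}<r\le r_l$, we conclude that
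\[
 D(r)\le D(r_l)\le\delta'M(r_l)\le\tfrac{2\delta'}\mu M(r_{l+1})\le\delta M(r).\qedhere
\]
\end{proof}

Given an integer $L\ge2$, let $s_k:=L^{-k}$. The half-open cubes of the grid $s_k\mathbb Z^d$ are said to be of generation $k$.

\begin{lemma}\label{lem:count}
Assume that \eqref{eq:order} holds on all of $X_\ad\times K$ with the same $N\ge4$. For each $\vartheta\in(0,1)$, there are $L$, $\delta>0$, and $k_0$ such that the sets
\[
 A_k(x):=\{\omega\in K\,|\,|w_x(\omega)|\le\delta M_x(\omega,s_k)\}
\]
satisfy $|A_k(x)\cap Q|\le(s_k/s_l)^\vartheta|Q|$ for all $x\in X_\ad$, all $k\ge l\ge k_0$, and all cubes $Q$ of generation $l$.
\end{lemma}
\begin{proof}
Let $\rho:=1/(2L)$. There is $\delta=\delta(L)\in(0,1/2]$ such that, for every $P\in\PP_N$ with $\sup_{B_1(0)}|P|=1$, the closed $\rho$-neighborhood of $\{|P|\le4\delta\}\cap\overline{B_1(0)}$ has measure at most $C\rho$, where $C$ depends only on $d$ and $N$. Indeed, let $P_i\to P$ and $\delta_i\to0$. Then the sets $\{|P_i|\le4\delta_i\}\cap\overline{B_1(0)}$ eventually lie within distance $\rho$ of $\{P=0\}\cap\overline{B_1(0)}$, or are empty. So the claim follows from \ref{T2} and compactness.

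For each cube $Q$ of generation $i$ that meets $K$, pick $\omega_Q\in Q\cap K$ and put $M_Q:=M_x(\omega_Q,2\sqrt d\,s_i)$. Mark those children of $Q$ that contain a point with $|w_x|\le\delta M_Q$. By Lemma~\ref{lem:poly} and compactness, there is $k_0$ such that, for $i\ge k_0$, some $P\in\PP_N$ approximates $w_x$ up to $\delta M_Q$ on $B_{2\sqrt d\,s_i}(\omega_Q)$. The supremum of $|P|$ on this ball is at least $M_Q/2>0$, and each marked child contains a point with $|P|\le2\delta M_Q$. The diameter of a child is $\rho$ times the radius of the ball. After rescaling, the first paragraph shows that the marked children fill at most a fraction $C_0/L$ of $Q$, with $C_0=C_0(d,N)$. We choose $L$ such that $C_0/L\le L^{-\vartheta}$.

Let $\omega\in A_k(x)$ and $l\le i<k$, and let $Q'$ be the cube of generation $i$ containing $\omega$. Then $|w_x(\omega)|\le\delta M_x(\omega,s_i)\le\delta M_{Q'}$, so the child of $Q'$ containing $\omega$ is marked. Induction over $i$ gives the assertion.
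\end{proof}

Lemma~\ref{lem:count} loses a little in the exponent, because $\vartheta<1$. In part (a) below, we avoid this loss by using the lemma only where $g_x$ vanishes to order less than $m$.

\begin{theorem}\label{thm:meas}\hfill
\begin{enumerate}
\item If the data are of type $m$, then \eqref{M} holds with $\nu=1/(m+4)$.
\item If $e_1,\dots,e_n,u_a,u_b$ are real analytic in $\Omega$, then \eqref{M} holds for some $\nu>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to estimate $|\{|w_x|\le t\}\cap K|$ for fixed $j$ and for $t$ in a geometric sequence tending to zero.

(a) If $m=0$, then \eqref{eq:ineq} shows that $\Delta^2w_x\neq0$ at each zero of $w_x$. Lemma~\ref{lem:vdc} with $k=4$ gives the claim.

Let $m\ge1$ and $N:=m+4$. Put $G_x:=|(g_x,\nabla g_x,\dots,\nabla^{m-1}g_x)|$, and let $K'\subset\Omega$ be a compact neighborhood of $K$. Lemma~\ref{lem:vdc} with $k=1$ gives
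\begin{equation}\label{eq:G}
 |\{G_x\le r\}\cap K'|\le Cr\qquad\text{for all }r>0.
\end{equation}
Apply Lemma~\ref{lem:low} with $k=m$. By the type condition, the left-hand side there is at least a multiple of $r^{N-1}(r+G_x(\omega))$, which absorbs the term $r^{N+1}$. Hence there is $c_0>0$ with
\begin{equation}\label{eq:Mlow}
 M_x(\omega,r)\ge c_0r^{N-1}(r+G_x(\omega))\qquad\text{for }\omega\in K\text{ and small }r.
\end{equation}
In particular, Lemma~\ref{lem:count} applies. We use it with some $\vartheta>(N-1)/N$, and we enlarge $k_0$ so that \eqref{eq:Mlow} holds for $r\le s_{k_0}$ and all relevant cubes lie in $K'$.

Let $k\ge k_0$ and $t:=c_0\delta s_k^N$. The points of $K$ with $G_x\le s_k$ have measure at most $Cs_k$. Every other point $\omega\in K$ with $|w_x(\omega)|\le t$ has a least index $l\in\{k_0,\dots,k\}$ with $G_x(\omega)>s_l$. Let $Z_l$ be the set of such points with index $l$, and put $i:=k+\lfloor(k-l)/(N-1)\rfloor$. Then $s_i^{N-1}s_l\ge s_k^N$, so \eqref{eq:Mlow} gives $Z_l\subset A_i(x)$.

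If $l>k_0$, then $G_x\le Ls_l$ on $Z_l$. Thus $G_x\le Cs_l$ on each cube of generation $l$ that meets $Z_l$. By \eqref{eq:G}, these cubes have total measure at most $Cs_l$. For $l=k_0$, the same bound is trivial. Lemma~\ref{lem:count} now yields
\[
 |Z_l|\le Cs_l(s_i/s_l)^\vartheta\le Cs_k\,L^{-(k-l)(\vartheta N/(N-1)-1)}.
\]
The sum over $l$ is at most $Cs_k\le Ct^{1/N}$.

(b) Suppose that some $w_x$ vanishes to infinite order at some $\omega\in\Omega$. By Lemma~\ref{lem:low}, so does the analytic function $g_x$. Hence $g_x\equiv0$ and $\sigma|\Delta^2w_x|\le|w_x|$. The interior estimate
\[
 \sup_{B_{r/2}(\omega)}|\Delta w_x|\le Cr^{-2}M_x(\omega,r)+Cr^2\sup_{B_r(\omega)}|\Delta^2w_x|
\]
shows that $W:=(w_x,\Delta w_x)$ vanishes to infinite order at $\omega$. Since $|\Delta W|\le C|W|$, \ref{T3} gives $w_x\equiv0$. This contradicts $w_x\ne0$ on $\partial\Omega$.

So each point of $X_\ad\times K$ satisfies \eqref{eq:order} for some $N\ge4$. By Lemma~\ref{lem:poly}, $M_x(\omega,r)\ge r^{N+1/2}$ near that point for small $r$. By compactness, there is a single $N$ with $M_x(\omega,r)\ge r^N$ on $X_\ad\times K$ for small $r$. Then $\{|w_x|\le\delta s_k^N\}\cap K\subset A_k(x)$ for large $k$, and Lemma~\ref{lem:count} gives \eqref{M} with $\nu=\vartheta/N$.
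\end{proof}

\subsection{Admissible step sizes}\label{sec:step}

\begin{theorem}\label{thm:step}
Assume \eqref{M}, and fix $0<c_0\le C_0$ and $\gamma>1$.
\begin{enumerate}
\item We have $L_\alpha\le C\alpha^{1-\nu}$ for all $\alpha\ge c_0$.
\item There is $c>0$ with the following property. If $c_0\le\alpha_0\le C_0\varepsilon^{-1/2}$ and $\eta\le c\,\varepsilon^{(1-\nu)/2}$, then every weak accumulation point of an infinite run of Algorithm~\ref{alg} is stationary for \IOCe.
\end{enumerate}
For data of type $m$, the exponent in (b) is $(m+3)/(2m+8)$.
\end{theorem}
\begin{proof}
(a) By convexity of $X_\ad$, it suffices to consider $x,x'\in X_\ad$ with $|x-x'|\le1/\alpha$. Write $\jump\cdot$ for the value at $x'$ minus the value at $x$. As $\Pi$ is pointwise monotone and nonexpansive, we have $\jump u=\chi\jump p$ and $\jump{u_\alpha}=\chi_\alpha\jump{p_\alpha}$ with $0\le\chi,\chi_\alpha\le1$.

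By Lemma~\ref{lem:pen}, the functions $p(x')$, $p_\alpha(x)$, and $p_\alpha(x')$ are uniformly within $C/\alpha$ of $p(x)$. So we may take $\chi=\chi_\alpha$ outside $\{\zeta_x\le C/\alpha\}$, a set of measure at most $C\alpha^{-\nu}$. The function $z:=\jump{u_\alpha}-\jump u$ satisfies
\[
 z+\sigma^{-1}\chi_\alpha S^2z=(\chi_\alpha-\chi)\jump p-(\alpha\sigma)^{-1}\chi_\alpha\jump{\hat F'_u(\cdot,u_\alpha(\cdot))}.
\]
The $L^1$ norm of the right-hand side is at most $C(\alpha^{-\nu}+\alpha^{-1})|x-x'|$. Lemma~\ref{lem:L1} and \eqref{eq:dphi} give
\[
 |\jump{\phi'_\alpha}|\le C|x-x'|+C\alpha\norm{Sz}_2\le C\alpha^{1-\nu}|x-x'|.
\]

(b) The penalty parameter is increased only if $V_k>0$. By Lemma~\ref{lem:pen}, this requires $\alpha_k\le C\varepsilon^{-1/2}$. Hence $c_0\le\bar\alpha\le C\varepsilon^{-1/2}$, and the claim follows from (a) and Proposition~\ref{prop:MMR}.
\end{proof}

\subsection{Stationarity for the original problem}\label{sec:rate}

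For $x\in X_\ad$ and $h\in\R^n$, define $\dot u$ and $\dot p$ by
\begin{equation}\label{eq:lin}
 \dot u=\mathbf 1_{\II_x}\dot p,\qquad\dot p=\sigma^{-1}(SEh-S^2\dot u).
\end{equation}
Since $H$ is coercive on $L^2(\II_x)$, this system has a unique solution, and $\norm{\dot p}_\infty\le C|h|$.

\begin{proposition}\label{prop:diff}
Assume \eqref{M}. Then $\Phi$ is differentiable at each $x\in X_\ad$, with
\[
 \Phi'(x)\cdot h=\hat F'_x(x,u(x))\cdot h+\dual{\hat F'_u(x,u(x))}{\dot u},
\]
and $\Phi'$ is H\"older continuous on $X_\ad$ with exponent $\nu$.
\end{proposition}
\begin{proof}
Write $u(x+h)-u(x)=\chi(p(x+h)-p(x))$ with $0\le\chi\le1$ and $\chi=\mathbf 1_{\II_x}$ outside $\{\zeta_x\le C|h|\}$. Then $z:=u(x+h)-u(x)-\dot u$ solves
\[
 z+\sigma^{-1}\mathbf 1_{\II_x}S^2z=(\chi-\mathbf 1_{\II_x})(p(x+h)-p(x)).
\]
By Lemma~\ref{lem:L1}, $\norm z_2\le C|h|^{1+\nu/2}$, and the chain rule gives the formula.

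For $x'\in X_\ad$, the sets $\II_x$ and $\II_{x'}$ differ by a set of measure at most $C|x-x'|^\nu$. By Lemma~\ref{lem:L1}, the corresponding functions $\dot u$ differ by at most $C|x-x'|^\nu|h|$ in $L^1(\Omega)$. Together with \eqref{eq:Fbound}, this proves H\"older continuity.
\end{proof}

We may therefore measure stationarity for \eqref{IOC} by
\[
 \res(x):=\dist\bigl(-\Phi'(x),N_{X_\ad}(x)\bigr).
\]
One might expect $\res(x)=O(\varepsilon^{\nu/2})$ from a multiplier of order $\varepsilon^{-1/2}$. However, the multiplier can be much smaller than that, and the correct exponent is different.

\begin{theorem}\label{thm:rate}
Assume \eqref{M}. Every stationary point $(x,u)$ of \IOCe{} satisfies
\[
 \res(x)\le C\varepsilon^{\nu/(2+\nu)}.
\]
The constant is unchanged if an affine function of $x$ is added to $F$. For data of type $m$, the exponent is $1/(2m+9)$.
\end{theorem}
\begin{proof}
Let $(\alpha,\lambda^x,\lambda^u)$ solve \eqref{eq:stat}. Put $\delta:=u-u(x)$ and $s:=\varepsilon^{1/(2+\nu)}$, and drop the index $x$ from $\zeta_x,\II_x,\AA_x$. By \eqref{eq:gap} and Lemma~\ref{lem:pen},
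\begin{equation}\label{eq:delta}
 \norm\delta_2^2+\int_\AA\zeta|\delta|\le C\varepsilon,\qquad\alpha\norm\delta_\infty\le C,
\end{equation}
where the second bound is trivial if $\alpha=0$.

Let $|h|=1$. Proposition~\ref{prop:diff} and \eqref{eq:statx} give
\[
 (\Phi'(x)+\lambda^x)\cdot h=\dual{\hat F'_u(x,u)}{\dot u}+\alpha\dual\delta{SEh}+O(\varepsilon^{1/2}).
\]
On $\II$, we have $Hu(x)=SEx$, so \eqref{eq:statu} reads $\hat F'_u(x,u)=-\alpha H\delta-\lambda^u$ there. By \eqref{eq:lin}, $\dot u$ vanishes on $\AA$, and $SEh-H\dot u=\sigma\mathbf 1_\AA\dot p$. Consequently,
\begin{equation}\label{eq:id}
 (\Phi'(x)+\lambda^x)\cdot h=-\int_\II\lambda^u\dot p+\alpha\sigma\int_\AA\delta\dot p+O(\varepsilon^{1/2}).
\end{equation}

On $\II$, we have $|\lambda^u|\le C$ by \eqref{eq:Fbound} and \eqref{eq:delta}. Where $\lambda^u\ne0$ in $\II$, the control $u$ equals a bound, so $|\delta|\ge\zeta$. Hence
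\[
 \int_\II|\lambda^u|\le C|\{\zeta\le s\}|+C|\{|\delta|>s\}|\le C(s^\nu+\varepsilon s^{-2}).
\]

Now let $\alpha>0$. Where $\delta\ne0$ in $\AA$, a bound lies between $p(x)$ and $p_\alpha(x)$. There, $\alpha\zeta\le C$ by Lemma~\ref{lem:pen}. If in addition $\zeta>s$, then $\alpha\le C\zeta s^{-2}$. Therefore
\[
 \alpha\int_\AA|\delta|\le C|\{\zeta\le s\}|+Cs^{-2}\int_\AA\zeta|\delta|\le C(s^\nu+\varepsilon s^{-2}).
\]
Since $\varepsilon s^{-2}=s^\nu\ge\varepsilon^{1/2}$, the claim follows from \eqref{eq:id}. The constants depend on $F$ only through \eqref{eq:Fbound} and the Lipschitz constant of $F'$.
\end{proof}

\begin{remark}\label{rem:cons}
Assume \eqref{M}.
\begin{enumerate}
\item Let $(x_\varepsilon,u_\varepsilon)$ be stationary for \IOCe. As $\varepsilon\to0$, every accumulation point of $\{x_\varepsilon\}$ is stationary for \eqref{IOC}. If $\Phi$ is strongly convex on $X_\ad$ with minimizer $\bar x$, then $|x_\varepsilon-\bar x|\le C\varepsilon^{\nu/(2+\nu)}$.
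\item The proof uses neither complementarity nor $\lambda^x\in N_{X_\ad}(x)$ to bound $\Phi'(x)+\lambda^x$. So if Algorithm~\ref{alg} stops in iteration $k$, then $|\Phi'(x_k)-\phi_{\alpha_k}'(x_k)|\le C\varepsilon^{\nu/(2+\nu)}$.
\end{enumerate}
\end{remark}

\section{Examples and discussion}\label{sec:ex}

In all examples, $\Omega:=(-1,1)^2$, $n:=1$, $X_\ad:=[-r,r]$ with small $r>0$, and $\sigma>0$ is arbitrary. We fix an even $m\ge0$ and put $N:=m+4$ and $\nu:=1/N$. Let
\[
 J_1:=[-0.9,-0.4],\qquad J_2:=[-0.25,0.25],\qquad J_3:=[0.4,0.9].
\]
Choose an even function $\psi\in C^\infty(\R)$ with $\psi\ge0$, zero set $J_1\cup J_2\cup J_3$, and $|\psi''''|\le1$ on $[-1,1]$. Define
\[
 \beta(\omega):=\omega_1^N+\psi(\omega_2).
\]
Then $\beta>0$ on $\partial\Omega$, and
\begin{equation}\label{eq:beta}
 \partial_1^m\beta\ge0,\qquad\partial_1^m\Delta^2\beta\ge N!-1\qquad\text{in }\Omega.
\end{equation}
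Take $\theta_1,\theta_2,\theta_3\in C_c^\infty(\Omega;[0,1])$ with disjoint supports, such that $\theta_i=1$ on an open neighborhood $O_i$ of $\{0\}\times J_i$ and $\theta_3(\omega_1,\omega_2)=\theta_1(\omega_1,-\omega_2)$. Since $|J_i|=1/2$, dominated convergence gives
\begin{equation}\label{eq:vol}
 |\{\beta<s\}\cap O_i|=(1+o(1))s^\nu\qquad\text{as }s\downarrow0.
\end{equation}
Each example is specified by vectors $a_1,a_2,a_3\in\R^2$, which define functions $v,q\in C_c^\infty(\Omega)$ through $(v,q):=\sum_i\theta_ia_i$.

\subsection{A model problem}

Let $R$ be a self-adjoint operator on $L^2(\Omega)$ such that $\id-R$ is coercive and $\norm{Rz}_\infty\le C\norm z_1$. For $\xi=(x,t)\in\R^2$, consider
\[
 \Psi(\xi):=\max_{z\ge0}\ \dual{xv+tq-\beta}z-\tfrac12\dual{(\id-R)z}z.
\]
The maximizer $z(\xi)$ is Lipschitz continuous into $L^2(\Omega)$, and $z(0)=0$. Moreover,
\begin{equation}\label{eq:z}
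 z(\xi)=(xv+tq-\beta+Rz(\xi))_+,\qquad\nabla\Psi(\xi)=\bigl(\dual v{z(\xi)},\dual q{z(\xi)}\bigr).
\end{equation}
In particular, $0\le z(\xi)\le(C|\xi|-\beta)_+$. Near the origin, $\Psi$ behaves like
\[
 \Psi_0(\xi):=\frac1{(1+\nu)(2+\nu)}\sum_{i=1}^3(a_i\cdot\xi)_+^{2+\nu}.
\]

\begin{lemma}\label{lem:model}
The Lipschitz constant of $\nabla(\Psi-\Psi_0)$ on $B_\rho(0)$ is $o(\rho^\nu)$ as $\rho\downarrow0$. Consequently, on bounded sets, $\Psi_\rho:=\rho^{-2-\nu}\Psi(\rho\,\cdot)$ converges to $\Psi_0$ in $C^1$, and the Lipschitz constant of $\nabla(\Psi_\rho-\Psi_0)$ tends to zero.
\end{lemma}
\begin{proof}
Let $\rho$ be small. For $|\xi|\le\rho$, \eqref{eq:vol} gives $\norm{z(\xi)}_1\le C\rho^{1+\nu}$, and hence $\norm{Rz(\xi)}_\infty\le C\rho^{1+\nu}$.

Take $\xi,\xi'\in B_\rho(0)$ with $|\xi-\xi'|\le\rho^{1+\nu}$, and write $\jump\cdot$ for the difference of values at $\xi'$ and $\xi$. By \eqref{eq:z},
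\[
 \jump z=\chi\bigl((v,q)\cdot\jump\xi+R\jump z\bigr)
\]
with $0\le\chi\le1$. We may take $\chi=0$ outside $O_1\cup O_2\cup O_3$ and
\[
 \mathbf 1_{\{\beta<a_i\cdot\xi-C\rho^{1+\nu}\}}\le\chi\le\mathbf 1_{\{\beta<a_i\cdot\xi+C\rho^{1+\nu}\}}\qquad\text{on }O_i.
\]
By \eqref{eq:vol}, $\int_{O_i}\chi=(a_i\cdot\xi)_+^\nu+o(\rho^\nu)$, uniformly in $\xi$ and $\xi'$. Since $\norm{R\jump z}_\infty\le C|\jump\xi|$, we get $\norm{\jump z}_1\le C\rho^\nu|\jump\xi|$. This in turn gives $\norm{R\jump z}_\infty\le C\rho^\nu|\jump\xi|$. Therefore
\[
 \jump{\nabla\Psi}=\sum_i(a_i\cdot\xi)_+^\nu\,a_ia_i^\top\jump\xi+o(\rho^\nu)|\jump\xi|
 =\jump{\nabla\Psi_0}+o(\rho^\nu)|\jump\xi|.
\]
Subdividing segments proves the first claim. The second follows because $\Psi$, $\Psi_0$, and their gradients vanish at the origin.
\end{proof}

\subsection{Sharpness of the step size}

\begin{theorem}\label{thm:cycle}
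For each even $m$, there is an instance of type $m$ with the following properties, where $\nu=1/(m+4)$.
\begin{enumerate}
\item We have $L_\alpha\ge c\,\alpha^{1-\nu}$ for all large $\alpha$.
\item Let $\kappa\in(0,1)$ and $\gamma>1$. For each sufficiently small $\varepsilon$, there are $x_0\in X_\ad$, $\alpha_0$, and $\eta$ with
\[
 c\,\varepsilon^{-1/2}\le\alpha_0\le C\varepsilon^{-1/2},\qquad
 c\,\varepsilon^{(1-\nu)/2}\le\eta\le C\varepsilon^{(1-\nu)/2}
\]
for which Algorithm~\ref{alg} generates an infinite sequence with exactly two accumulation points. Neither of them is stationary for \IOCe.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The instance.} Take $a_1:=(-1,1)$, $a_2:=(0,0)$, $a_3:=(1,1)$, and
\[
 u_a:=-1,\quad u_b:=\beta,\quad e_1:=Sv-\sigma\Delta v,\quad F(x,y,u):=\dual{Sq-\sigma\Delta q}{xSv-y}.
\]
We have $\Delta e_1\in C_c^\infty(\Omega)$, $g_{a,x}=x\Delta e_1-1$, and $g_{b,x}=x\Delta e_1+\beta+\sigma\Delta^2\beta$. By \eqref{eq:beta}, the data are of type $m$ if $r$ is small.

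Since $Se_1=Hv$, the function $f(x,u)$ equals $\frac12\norm{u-xv}_H^2$ up to a function of $x$, where $\norm z_H^2:=\dual{Hz}z$. Moreover, $\hat F(x,u)=\dual{Hq}{xv-u}$. With $t:=1/\alpha$,
\[
 \hat F(x,u)+\tfrac\alpha2\norm{u-xv}_H^2=\tfrac1{2t}\norm{u-xv-tq}_H^2-\tfrac t2\norm q_H^2.
\]
We use the model problem with $R:=\id-\sigma H^{-1}=SH^{-1}S$. By \eqref{eq:z}, the function
\[
 u:=xv+tq-\sigma H^{-1}z(x,t)
\]
satisfies $u\le\beta$ and $(u-\beta)z(x,t)=0$. So it minimizes $\frac12\norm{\cdot-xv-tq}_H^2$ subject to the upper bound, with minimal value $\sigma\Psi(x,t)$. As $\norm u_\infty\le C|(x,t)|$, the lower bound is inactive for small $r$ and $t$. Hence this function is $u_\alpha(x)$ for $t>0$ and $u(x)$ for $t=0$. We obtain
\begin{align*}
 \phi_\alpha'(x)&=\sigma t^{-1}\bigl(\partial_x\Psi(x,t)-\partial_x\Psi(x,0)\bigr),\\
 \Theta(x,u_\alpha(x))&=\tfrac{t^2}2\norm q_H^2+\sigma\bigl(\Psi(x,t)-\Psi(x,0)-t\,\partial_t\Psi(x,t)\bigr).
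\end{align*}
Reflection in $\omega_2$ shows that $\Psi$ is even in $x$. So the first expression is odd in $x$, and the second is even.

\emph{Rescaling.} For $\tau\ge0$, we can write
\[
 \phi'_\alpha(\tau t)=\sigma t^\nu\Lambda_t(\tau),\qquad
 \Theta(\tau t,u_\alpha(\tau t))=\tfrac{t^2}2\norm q_H^2+\sigma t^{2+\nu}\Gamma_t(\tau).
\]
By Lemma~\ref{lem:model}, $\Lambda_t$ and $\Gamma_t$ converge as $t\downarrow0$ to the corresponding expressions $\Lambda$ and $\Gamma$ for $\Psi_0$, in the Lipschitz norm on bounded intervals. Direct computation and Euler's identity for homogeneous functions give
\[
 \Lambda(\tau)=\frac{(1+\tau)^{1+\nu}-(1-\tau)_+^{1+\nu}-\tau^{1+\nu}}{1+\nu},\qquad
 \Gamma'(\tau)=\tau\Lambda'(\tau)-\nu\Lambda(\tau).
\]
We have $\Lambda(\tau)>0$ for $\tau>0$. Comparing $\phi'_\alpha(t)$ with $\phi_\alpha'(0)=0$ proves (a).

\emph{The run.} The quotient $\tau\Lambda'(\tau)/\Lambda(\tau)$ tends to $1$ as $\tau\downarrow0$ and to $\nu\le1/4$ as $\tau\to\infty$. So it equals $\frac12+\frac\kappa4$ at some $\tau_*>0$, and then $\Gamma'(\tau_*)>0$. The quantity $\Theta(\tau_*t,u_{1/t}(\tau_*t))$ is continuous in $t$ and asymptotic to $\frac{t^2}2\norm q_H^2$. For each small $\varepsilon$, we can thus choose $t$ of order $\varepsilon^{1/2}$ such that it equals $\varepsilon$. Put
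\[
 \alpha_0:=\alpha=\frac1t,\qquad\eta:=\frac{2\tau_*t^{1-\nu}}{\sigma\Lambda_t(\tau_*)},\qquad
 T_t(\tau):=2\tau_*\frac{\Lambda_t(\tau)}{\Lambda_t(\tau_*)}-\tau.
\]
The map $x\mapsto x-\eta\phi_\alpha'(x)$ sends $\pm\tau t$ to $\mp T_t(\tau)t$. We have $T_t(\tau_*)=\tau_*$, and the limit of $T_t$ has slope $\kappa/2$ at $\tau_*$. By convergence in the Lipschitz norm, there is $\tau_0>\tau_*$ such that, for all small $t$ and all $\tau\in(\tau_*,\tau_0]$,
\[
 0<\frac{T_t(\tau)-\tau_*}{\tau-\tau_*}\le\frac{2\kappa}3,\qquad
 \frac45\,\Gamma'(\tau_*)\le\frac{\Gamma_t(\tau)-\Gamma_t(\tau_*)}{\tau-\tau_*}\le\frac65\,\Gamma'(\tau_*).
\]
Start at $x_0:=\tau_0t$, and let $\tau_{k+1}:=T_t(\tau_k)$. By induction, $\alpha_k=\alpha$, $x_k=(-1)^k\tau_kt$, and
\[
 0<V_k=\sigma t^{2+\nu}\bigl(\Gamma_t(\tau_k)-\Gamma_t(\tau_*)\bigr)\le\kappa V_{k-1}.
\]
The projection onto $X_\ad$ is inactive because $t$ is small. So the algorithm never stops, and its accumulation points are $(x,u_\alpha(x))$ with $x=\pm\tau_*t$.

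Suppose that one of them is stationary with multiplier $\alpha'$. On $\{\beta>Ct\}$, both bounds are inactive and $z(x,t)=0$. There, \eqref{eq:statu} reads $(\alpha't-1)Hq=0$. The complement of this set has measure tending to zero, and $Hq\neq0$. Hence $\alpha'=\alpha$. Then \eqref{eq:statx} requires $\phi_\alpha'(x)=0$, whereas $|\phi'_\alpha(x)|=\sigma t^\nu\Lambda_t(\tau_*)>0$.
\end{proof}

\begin{remark}
The inputs in (b) have to depend on $\varepsilon$. For fixed data and inputs, an infinite run of Algorithm~\ref{alg} is determined by the finite set of iterations in which the penalty parameter grows. The run in turn determines $\varepsilon=\lim_k\Theta(x_k,u_k)$. So infinite runs occur for at most countably many $\varepsilon$. Part (a) does not depend on the stopping rule and concerns any gradient method applied to $\phi_\alpha$.
\end{remark}

\subsection{Sharpness of the stationarity rate}

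In the last example, the bounds were inactive at $x=0$ outside a null set. Now we make the lower bound active everywhere at $x=0$. With a convex quadratic or zero function $F_1$ to be chosen, let
\begin{equation}\label{eq:inst}
\begin{gathered}
 u_a:=\sigma H^{-1}\beta,\qquad u_b:=\norm{u_a}_\infty+1,\qquad e_1:=-\sigma\Delta v,\\
 F(x,y,u):=F_1(x)+\sigma\dual{\Delta q}{y-Su_a}.
\end{gathered}
\end{equation}
From $u_a=\beta-\sigma^{-1}S^2u_a$, we see that $u_a$ is continuous on $\overline\Omega$, smooth in $\Omega$, and positive on $\partial\Omega$. Further, $g_{a,x}=x\Delta e_1+\sigma\Delta^2\beta$ and $g_{b,x}=x\Delta e_1+u_b$. By \eqref{eq:beta}, the data are of type $m$ if $r$ is small. For $u=u_a+z$,
\begin{equation}\label{eq:instf}
 f(x,u)=f(x,u_a)+\tfrac12\dual{Hz}z+\sigma\dual{\beta-xv}z,\qquad\hat F(x,u)=F_1(x)-\sigma\dual qz.
\end{equation}

\begin{theorem}\label{thm:sharp}
For each even $m$, there is an instance of type $m$ such that, for all sufficiently small $\varepsilon$, every stationary point $(x,u)$ of \IOCe{} satisfies
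\[
 \res(x)\ge c\,\varepsilon^{1/(2m+9)}.
\]
\end{theorem}
\begin{proof}
We use \eqref{eq:inst} with $F_1:=0$, $a_1:=(1,-2)$, $a_2:=(-1,-1)$, and $a_3:=(1,1)$. In the model problem, take $R:=-\sigma^{-1}S^2$. For small $r$ and small $t=1/\alpha$, the upper bound is inactive. So \eqref{eq:instf} gives $u(x)=u_a+z(x,0)$ and $u_\alpha(x)=u_a+z(x,t)$. It follows that
\begin{align*}
 \Phi(x)&=-\sigma\,\partial_t\Psi(x,0),\\
 \phi_\alpha'(x)&=-\sigma t^{-1}\bigl(\partial_x\Psi(x,t)-\partial_x\Psi(x,0)\bigr),\\
 \Theta(x,u_\alpha(x))&=\sigma\bigl(t\,\partial_t\Psi(x,t)-\Psi(x,t)+\Psi(x,0)\bigr).
\end{align*}
We have $\partial_x\partial_t\Psi_0(x,0)=-\operatorname{sgn}(x)|x|^\nu$. By Lemma~\ref{lem:model}, $\Phi'(x)=(\sigma+o(1))\operatorname{sgn}(x)|x|^\nu$ as $x\to0$. For small $r$, this implies $\res(x)=|\Phi'(x)|\ge c|x|^\nu$ on $X_\ad$. It remains to show that stationary points satisfy $|x|\ge cs$, where $s:=\varepsilon^{1/(2+\nu)}$.

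Suppose instead that, along a sequence $\varepsilon\to0$, there are stationary points $(x_\varepsilon,u_\varepsilon)$ with $x_\varepsilon=o(s)$ and multipliers $\alpha_\varepsilon$. By \eqref{eq:gap}, $u_\varepsilon\to u(0)=u_a$ in $L^2(\Omega)$. If $\alpha_\varepsilon=0$, then \eqref{eq:statu} forces $u_\varepsilon=u_b$ on $O_3$, which is impossible for small $\varepsilon$. So $t_\varepsilon:=1/\alpha_\varepsilon$ is defined, and $\Theta(x_\varepsilon,u_{\alpha_\varepsilon}(x_\varepsilon))=\varepsilon$.

For $t\ge0$, we have $\Psi_0(0,t)=t^{2+\nu}/((1+\nu)(2+\nu))$. For each fixed $T>0$, Lemma~\ref{lem:model} therefore gives
\[
 \varepsilon^{-1}\Theta\bigl(x_\varepsilon,u_{1/(Ts)}(x_\varepsilon)\bigr)\to\frac{\sigma T^{2+\nu}}{2+\nu}.
\]
Adding the minimality inequalities for two values of $\alpha$ shows that $\Theta(x,u_\alpha(x))$ is nonincreasing in $\alpha$. Hence $t_\varepsilon/s$ converges to a positive number, and $x_\varepsilon=o(t_\varepsilon)$. Using Lemma~\ref{lem:model} once more, we find
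\[
 t_\varepsilon^{-\nu}\phi'_{\alpha_\varepsilon}(x_\varepsilon)\to-\sigma\,\partial_x\Psi_0(0,1)=-\frac\sigma{1+\nu}\neq0.
\]
Since $x_\varepsilon$ is an interior point of $X_\ad$, this contradicts \eqref{eq:statx}.
\end{proof}

In this example, $\Phi$ is not $C^2$, and its gradient is steep near the minimizer. Our last result shows that even a quadratic $\Phi$ does not help. It includes the case $m=\infty$, for which we put $\nu:=0$ and $\beta(\omega):=\psi(\omega_1)+\psi(\omega_2)$.

\begin{theorem}\label{thm:spurious}
Let $m$ be even or $m=\infty$. There are a lower-level problem, of type $m$ if $m<\infty$, an affine function $\ell$, and $c>0$ with the following properties. For every $\bar x\in X_\ad$, the objective $F(x,y,u):=\frac12(x-\bar x)^2+\ell(y)$ has the reduced objective
\[
 \Phi(x)=\tfrac12(x-\bar x)^2.
\]
If $\varepsilon$ is small and $\bar x=-c\,\varepsilon^{\nu/(2+\nu)}$, then \IOCe{} has a local minimizer $(x,u)$ with
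\[
 \res(x)=x-\bar x\ge\tfrac c2\,\varepsilon^{\nu/(2+\nu)}.
\]
For $m=\infty$, the instance does not depend on $\varepsilon$, and these local minimizers stay at distance at least $c/2$ from the only stationary point of \eqref{IOC}.
\end{theorem}
\begin{proof}
We use \eqref{eq:inst} with $F_1(x):=\frac12(x-\bar x)^2$, $a_1:=(1,1)$, $a_2:=(0,0)$, and $a_3:=(1,-1)$. The lower-level data are even in $\omega_2$, and by uniqueness so is $u(x)$. Since $q$ is odd in $\omega_2$, \eqref{eq:instf} gives $\Phi=F_1$.

For $x\le0$, we have $\beta-xv\ge0$. Hence $u(x)=u_a$, and
\[
 \Theta(x,u_a+z)=\tfrac12\dual{Hz}z+\sigma\dual{\beta+|x|v}z.
\]
Let $W(x)$ be the supremum of $\sigma\dual qz$ over all $u_a+z\in U_\ad$ with $\Theta(x,u_a+z)\le\varepsilon$. The optimal value of \IOCe{} for fixed $x$ is then $F_1(x)-W(x)$. As $q\le v$, we have $W(x)\le\varepsilon/|x|$ for $x<0$.

Put $s:=\varepsilon^{1/(2+\nu)}$. For a small constant $c_1>0$ and all small $\varepsilon$, there is a set $Z\subset\{\beta<s\}\cap O_1$ with $|Z|=c_1s^\nu$. This follows from \eqref{eq:vol} if $m<\infty$, and from $|\{\beta=0\}\cap O_1|>0$ if $m=\infty$. The function $z:=s\mathbf 1_Z$ satisfies $\Theta(0,u_a+z)\le Cc_1s^{2+\nu}\le\varepsilon$ if $c_1$ is small enough. Thus $W(0)\ge3c_2s^{1+\nu}$, where $c_2:=\sigma c_1/3$.

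Let $c:=\min\{c_2^2,r/2\}$, $\bar x:=-cs^\nu$, and $x_1:=-s/c_2$. Then
\[
 W(x_1)\le c_2s^{1+\nu},\qquad F_1(0)-F_1(x_1)\le x_1\bar x\le c_2s^{1+\nu}.
\]
Consequently, $F_1(0)-W(0)<F_1(x_1)-W(x_1)$. A global minimizer $(x,u)$ of \IOCe{} with $X_\ad$ replaced by $[x_1,r]$ therefore has $x>x_1$. So it is a local minimizer of \IOCe. Finally, $x-\bar x\ge cs^\nu-s/c_2\ge\frac c2s^\nu$ for small $\varepsilon$.
\end{proof}

For finite $m$, the objectives in Theorem~\ref{thm:spurious} differ only by affine functions of $x$. The bound in Remark~\ref{rem:cons}\,(a) holds with one constant for this whole family, so it is sharp as well.

\section{Conclusion}\label{sec:out}

Under Assumption~\ref{ass}, the order of vanishing $m$ of the functions $\Delta(Ex)+u_j+\sigma\Delta^2u_j$ controls both the step size in the method of \cite{MMR} and the quality of the stationary points it aims at. For even $m$, the worst-case orders are exactly $\varepsilon^{(m+3)/(2m+8)}$ and $\varepsilon^{1/(2m+9)}$. In particular, no step size independent of $\varepsilon$ is admissible for all small $\varepsilon$, even for some data of type $0$. Without a condition on the data, sending $\varepsilon$ to zero need not produce stationary points of the reduced problem.

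Several questions remain. For odd $m$, we have proved only the upper bounds. Our examples use a nonconstant control bound and objectives that are affine in the state, and they say nothing about generic data, where better rates may hold. Bounds that vanish on the boundary, such as $u\ge0$, are not covered and would require a version of Theorem~\ref{thm:meas} up to $\partial\Omega$.

\begin{thebibliography}{99}

\bibitem{Aro} N.~Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36 (1957), 235--249.

\bibitem{CCW} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.

\bibitem{DH} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.} 51 (2012), 931--939.

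\bibitem{DHMW} S.~Dempe, F.~Harder, P.~Mehlitz, and G.~Wachsmuth. Solving inverse optimal control problems via value functions to global optimality. \emph{J. Global Optim.} 74 (2019), 297--325.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{Han} Q.~Han. Schauder estimates for elliptic operators with applications to nodal sets. \emph{J. Geom. Anal.} 10 (2000), 455--480.

\bibitem{HW} F.~Harder and G.~Wachsmuth. Optimality conditions for a class of inverse optimal control problems with partial differential equations. \emph{Optimization} 68 (2019), 615--643.

\bibitem{JXCC} L.~Jiang, Q.~Xiao, L.~Chen, and T.~Chen. Efficient penalty-based bilevel methods: improved analysis, novel updates, and flatness condition. arXiv:2511.16796.

\bibitem{KFZ} I.~K\"aming, A.~Fischer, and A.~B.~Zemkoho. A new problem qualification based on approximate KKT conditions for Lipschitzian optimization with application to bilevel programming. Preprint, 2025.

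\bibitem{KKWN} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753.

\bibitem{MMR} F.~Mefo Kue, P.~Mehlitz, and T.~Raasch. A penalty-type method for relaxed inverse optimal control problems. arXiv:2608.12769.

\bibitem{SXC} H.~Shen, Q.~Xiao, and T.~Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185.

\bibitem{WW} G.~Wachsmuth and D.~Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 858--886.

\bibitem{Won} R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159 (1993), 177--184.

\bibitem{YJY} Z.~Yang, R.~Jiang, and M.-C.~Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.

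\end{thebibliography}

\end{document}
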